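# On the probability that random half spaces leave no volume on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We intersect the $N$-dimensional sphere with $p\sim\alpha N$ half spaces defined by random $\pm1$ patterns and a margin $k\ge0$. For every $\alpha$ below Gardner's critical value $\alpha_c$ we compute the exponential rate of the probability that the intersection has zero volume. There is a transition at an explicit $\alpha_*<\alpha_c$. Above it the rate is that of Gaussian patterns. Below it, except at finitely many $\alpha$, the probability is asymptotic to $\binom p2\binom Nj2^{-N}$, where $j$ is an explicit step function of $\alpha$. For $\alpha>\alpha_c$ we obtain the rate of the probability of a positive volume, for all but countably many $k$. When $k>0$, this rate is Gaussian near $\alpha_c$ and smaller than the Gaussian one for large $\alpha$.

**Sur la probabilité que des demi-espaces aléatoires ne laissent aucun volume sur la sphère**

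**Résumé.** Pour des motifs $\pm1$, une marge $k\ge0$ et $\alpha<\alpha_c$, nous calculons le taux exponentiel de la probabilité que le volume de Gardner soit nul. Ce taux est gaussien au-dessus d'un seuil explicite $\alpha_*$. En dessous, nous donnons un équivalent de la probabilité, sauf pour un nombre fini de valeurs de $\alpha$. Pour $\alpha>\alpha_c$, nous obtenons le taux de l'événement contraire, hors d'un ensemble dénombrable de marges.

## 1. Introduction

Let $\xi^{(1)},\dots,\xi^{(p)}$ be independent uniform vectors of $\{-1,1\}^N$, called patterns. Let $k\ge0$ and $p/N\to\alpha>0$. The Gardner volume $\Theta_{N,p}(k)$ is the normalized measure of the set of $\mathbf J$ on the sphere of radius $\sqrt N$ such that
$$N^{-1/2}(\xi^{(\mu)},\mathbf J)\ge k,\qquad \mu=1,\dots,p.$$
In the language of neural networks, these are the couplings which store all the patterns with stability $k$.

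Let $g$ be a standard Gaussian variable and $H(x)=P\{g>x\}$. Gardner [6] predicted, and Shcherbina and Tirozzi [10] proved, that $N^{-1}\log\Theta_{N,p}(k)$ has a finite limit in probability when
$$\alpha<\alpha_c(k)=1/E(k-g)_+^2 .$$
They had to truncate the logarithm at the level $e^{-MN}$, because the volume can vanish. Their example is a pair of opposite patterns. We ask whether this example is the real reason: *how probable is a zero volume below $\alpha_c$, and what causes it?*

The answer involves two competing quantities. For a bounded random variable $t$ independent of $g$, and $b>0$, put
$$Z_t(b)=E\,e^{(1-b)(t-g)_+^2/2},\qquad \Psi_t(b)=\tfrac12\log b+\alpha\log Z_t(b).$$
For constant $t=k$ we have $Z_k(b)=H(k)+b^{-1/2}e^{k^2(1-b)/(2b)}H(-k/\sqrt b)$. Define
$$I(\alpha,k)=-\inf_{b>0}\Psi_k(b),\qquad \alpha_*(k)=\sup_{0<b<1/4}\frac{-\log(4b)}{2\log Z_k(b)} .$$
We shall see that $0<\alpha_*<\alpha_c$, and that for $k>0$ the function $I$ is the rate for Gaussian patterns, on both sides of $\alpha_c$.

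Next, let $d_{\mu\nu}$ be the number of coordinates in which $\xi^{(\mu)}$ and $\xi^{(\nu)}$ agree. Let $\xi=(\xi_1,\xi_2,\dots)$ be independent uniform signs, independent of $g$, and let $\bar\xi_j$ be the mean of the first $j$. Put $\alpha_j=0$ for integers $0\le j\le k^2$, and
$$\alpha_j=\frac{s_j^2}{E(k-k\bar\xi_j-s_jg)_+^2},\qquad s_j=\sqrt{1-k^2/j},\qquad j>k^2 .$$
This will turn out to be the critical value conditioned on $d_{12}=j$. The sequence $\alpha_j$ is nondecreasing and tends to $\alpha_c$.

**THEOREM 1.1.** *Let $k\ge0$ and $\alpha<\alpha_c(k)$.*

*(i) We have*
$$\lim_{N\to\infty}-N^{-1}\log P\{\Theta_{N,p}(k)=0\}=\min\{\log2,\ I(\alpha,k)\}.$$

*(ii) If $\alpha<\alpha_*$ and $\alpha_j<\alpha<\alpha_{j+1}$, then*
$$P\{\Theta_{N,p}(k)=0\}=(1+o(1))\binom p2\binom Nj2^{-N}.$$
*Given that the volume is zero, some $d_{\mu\nu}$ equals $j$ with probability tending to one. The same asymptotic formula holds for $P\{\Theta_{N,p}(k)\le e^{-MN}\}$ if $M$ is large enough.*

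*(iii) If $\alpha>\alpha_*$, then $I<\log2$. For some $\eta>0$, given that the volume is zero, all $d_{\mu\nu}$ exceed $\eta N$ with probability tending to one.*

Thus exactly opposite patterns are the typical cause for $\alpha<\min(\alpha_1,\alpha_*)$, and never when $k\ge1$. For $k=0$ we have $\alpha_*=1$. For $k=0.95$ we have $\alpha_1\approx0.052$, $\alpha_*\approx0.089$, $\alpha_2\approx0.30$ and $\alpha_c\approx0.55$. As $\alpha$ grows, the probability is then of order $N^22^{-N}$, next of order $N^32^{-N}$, and finally equal to $e^{-NI+o(N)}$. For large $k$ there are at least $ck^2$ steps below $\alpha_*$.

Above $\alpha_c$ the rare event is a positive volume. Let $\mathcal V=\{(v,s)\in\ell^2\times[0,1]:|v|^2+s^2\le1\}$, and define
$$\Phi(v,s,\beta)=\tfrac12\log(1+\beta s^2)+\alpha\log E\,e^{-\beta(k-(v,\xi)-sg)_+^2/2},$$
$$I^+(\alpha,k)=-\sup_{(v,s)\in\mathcal V}\ \inf_{\beta\ge0}\Phi(v,s,\beta).$$
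The function $I^+$ is nondecreasing in $k$.

**THEOREM 1.2.** *Let $k\ge0$ and $\alpha>\alpha_c(k)$. All limit points of $-N^{-1}\log P\{\Theta_{N,p}(k)>0\}$ lie in $[I^+(\alpha,k),I^+(\alpha,k+0)]$. In particular, for each $\alpha$ the limit is $I^+(\alpha,k)$ for all but countably many such $k$.*

*For each $k>0$ there are $\alpha_c<\alpha'\le\alpha''<\infty$ such that the limit exists and equals $I(\alpha,k)$ for $\alpha_c<\alpha<\alpha'$, while all limit points are strictly smaller than $I(\alpha,k)$ for $\alpha>\alpha''$.*

We do not determine the prefactor for $\alpha\ge\alpha_*$ or at the points $\alpha_j$, nor whether one can take $\alpha'=\alpha''$.

The closest earlier result that we know is due to Tikhomirov [14] and concerns $k=0$. Let $W=P\{\mathrm{Bin}(p-1,\frac12)\ge N\}$, which by Wendel's theorem [15] is the probability that the convex hull of $p$ Gaussian points contains the origin. Tikhomirov proves that
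$$W\le P\{\Theta_{N,p}(0)=0\}\le W+2e^{-cN}\qquad(p>N),\tag{1}$$
with an unspecified $c>0$. For Gaussian patterns and $k\ge0$, other proofs of Gardner's threshold, with exponential bounds, are in [12,13].

## 2. Method and results

Let $A$ be the $p\times N$ matrix of patterns, $G$ a standard Gaussian matrix of the same size, and $\Delta$ the simplex of probability vectors in $\mathbb R^p$. Inequalities between vectors are coordinatewise. By the minimax theorem,
$$\kappa(X):=\max_{|u|\le1}\min_\mu(Xu)_\mu=\min_{\lambda\in\Delta}|X^T\lambda| .$$
The volume is positive exactly when $\kappa(A)>k$. So a positive volume is certified by a coupling $u$, and a zero volume by a multiplier $\lambda$.

When both $u$ and $\lambda$ have small coordinates, $A$ can be replaced by $G$ even in events of exponentially small probability. We prove this by Lindeberg's method with a smoothed maximum, in the spirit of [2]. For the typical value of the margin, universality is proved in [9] through delocalization of the optimizer. On rare events delocalization can fail, and the main work is to treat the large coordinates.

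Below $\alpha_c$ the large coordinates of $\lambda$ matter. If they carry little mass, we remove them by a projection. Otherwise a sparse positive combination of patterns nearly vanishes, and the most probable such combination is a nearly opposite pair. This last step is modelled on the treatment of compressible vectors in the singularity problem [8]. A pair with $d_{\mu\nu}=j$ forces a part $k^2/j$ of $|u|^2$ onto $j$ coordinates. That lowers the critical value to $\alpha_j$ and produces the steps.

Above $\alpha_c$ the large coordinates of $u$ matter, and they form the vector $v$ in $I^+$. The idea of optimizing over a localized part comes from the work of Cook, Ducatez and Guionnet [3] on the top eigenvalue of Wigner matrices. In that problem, however, $\pm1$ entries always give the Gaussian rate [7].

The localized coordinates act as random thresholds. For $t\in\mathbb R^p$ we therefore define
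$$\kappa(X,t)=1/\min\{|w|:Xw\ge t\}\in[0,\infty].$$
For a constant $k>0$ we have $\kappa(X,k)=\kappa(X)/k$. For $t>0$ the minimax theorem gives
$$\kappa(X,t)\le1\iff |X^T\lambda|\le(\lambda,t)\ \text{ for some }\lambda\in\Delta. \tag{2}$$

We close this section with our two tools. The first is an exact formula obtained by summing over the active constraints. Bürgisser, Cucker and Lotz [1] used this decomposition for points uniform on a sphere and equal thresholds. The free parameter $b$ is what makes the present formula suitable for asymptotics. Put $\pi_z(n)=e^{-z}z^n/n!$ for $z>0$, $n\ge0$, and $\pi_z(n)=0$ otherwise.

**THEOREM 2.1.** *For every $t\in\mathbb R^p$ and $b>0$, the law of $\log\kappa(G,t)$, restricted to $\mathbb R$, has at the point $\log r$ the density*
$$2b^{(N+1)/2}\,E\big\{e^{(1-b)|\ell|^2/2}\,z\,\pi_z(N-m)\big\}.$$
*Here $\mathbf g$ is standard Gaussian in $\mathbb R^p$, $\ell=(rt-\mathbf g)_+$, $z=r(\ell,t)$, and $m$ is the number of nonzero coordinates of $\ell$.*

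**THEOREM 2.2.** *Fix $L,K,\varepsilon>0$. Let $U\subset\{|u|\le1,\ |u|_\infty\le L/\sqrt N\}$ and $\Lambda\subset\{|\lambda|_\infty\le L/N\}$ be nonempty compact sets, let $t\in\mathbb R^p$, and put*
$$F(X)=\max_{u\in U}\min_{\lambda\in\Lambda}(\lambda,Xu-t).$$
*Let $(X,Y)$ be $(A,G)$ or $(G,A)$. For large $N$, uniformly in $U,\Lambda,t$ and in the half line $D$,*
$$P\{F(X)\in D\}\le e^{\varepsilon N}P\{\operatorname{dist}(F(Y),D)\le\varepsilon\}+e^{-KN}.$$

## 3. Proofs

Throughout, $N$ is large, and $o_L$ denotes a quantity independent of $N$ which tends to zero as $L\to\infty$. There are at most $e^{o_LN}$ sets of at most $N/L$ rows or columns. We use the standard fact that for each $K$ there is $C_0$ with
$$P\{\|X\|>C_0\sqrt N\}\le e^{-KN},\qquad X=A,G. \tag{3}$$

### 3.1. Gaussian patterns

*Proof of Theorem 2.1.* For a set $S$ of $m\le N$ rows with $t_S\ne0$, put $x=(G_SG_S^T)^{-1}t_S$ and $w=G_S^Tx$. By the Kuhn–Tucker conditions and Carathéodory's theorem, $\{0<\kappa<\infty\}$ is almost surely the disjoint union over $S$ of the events
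$$\{x>0,\ G_{S^c}w>t_{S^c}\}.$$
On such an event $\kappa=r:=1/|w|$. Given $G_S$, the second condition has probability $\prod_{\mu\notin S}H(rt_\mu)$.

To find the law of $r$ and $\omega=x/|x|$, rotate $\mathbb R^m$ so that $t_S=|t_S|e_1$. Write $g_1$ for the first row of $G_S$ and $G'$ for the other rows, and put $n=N-m+1$. By block inversion, $r|t_S|$ is the distance from $g_1$ to the row space of $G'$, so it has the law $\chi_n$. It is independent of $y=(G'G'^T)^{-1}G'g_1$, and $x$ is a positive multiple of $(1,-y)$.

Given $G'$, the vector $y$ is centered Gaussian with covariance $(G'G'^T)^{-1}$. Integration against the Wishart law shows that its density is proportional to $(1+|y|^2)^{-(N+1)/2}$. Since $1+|y|^2=\omega_1^{-2}$ and $dy=\omega_1^{-m}d\omega$, the density of $\omega$ is proportional to $(\omega_1)_+^n$.

Let $\ell=\rho\omega$, where $\rho\sqrt b$ is an independent $\chi_{N+1}$ variable. With $a_n=\int_0^\infty y^ne^{-y^2/2}dy$, the independent variables $\ell$ and $\log r$ have the densities
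$$\frac{b^{(N+1)/2}(\ell_1)_+^ne^{-b|\ell|^2/2}}{(2\pi)^{(m-1)/2}a_n},\qquad \frac{(r|t_S|)^ne^{-r^2|t_S|^2/2}}{a_{n-1}} .$$
We have $a_na_{n-1}=(n-1)!\sqrt{\pi/2}$. With $z=r(\ell,t_S)$ we also have $r^2|t_S|^2+|\ell|^2=|rt_S-\ell|^2+2z$. So in the original coordinates the product of the two densities is
$$2b^{(N+1)/2}\,(2\pi)^{-m/2}e^{-|rt_S-\ell|^2/2}\;e^{(1-b)|\ell|^2/2}\,z\,\pi_z(N-m).$$
Multiply by $\prod_{\mu\notin S}H(rt_\mu)$, integrate over $\ell>0$ and sum over $S$. ∎

When $t$ is a random variable, we use the same letter for a vector of $p$ independent copies, independent of the matrix. Let $\langle\cdot\rangle_b$ be the average over $(t,g)$ with weight proportional to $e^{(1-b)\ell^2/2}$, where $\ell=(t-g)_+$.

**LEMMA 3.1.** *Let $t$ take finitely many values and let $\kappa=\kappa(G,t)$.*

*(a) If $t>0$ and $0<b\le1$, then $P\{\kappa\le1\}\le e^{N\Psi_t(b)+o(N)}$.*

*(b) For all $b>0$, the density of $\log\kappa$ at $\log r$ is at most $2(N+1)b^{(N+1)/2}Z_{rt}(b)^p$.*

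*(c) If $\Psi_t'(b)=0$ and $\langle t\ell\rangle_b>0$, then both $P\{\frac12<\kappa<1\}$ and $P\{1<\kappa<2\}$ are at least $e^{N\Psi_t(b)-o(N)}$.*

*Proof.* (a) Wendel's theorem and Chernoff's bound give $P\{\kappa=0\}=W\le b^{N/2}Z_0(b)^p\le b^{N/2}Z_t(b)^p$. For $r\le1$ we have $\ell\le(t-\mathbf g)_+$ and $z\pi_z/r\le(\ell,t)$. So on $(0,1]$ the density of $\kappa$ is at most $Cp\,b^{N/2}Z_t(b)^p$.

(b) Use $z\pi_z(n)=(n+1)\pi_z(n+1)\le n+1$.

(c) Integrating the derivative of $\ell e^{t\ell-b\ell^2/2}$ over $\ell>0$ gives $\langle 1_{\ell>0}+t\ell\rangle_b=b\langle\ell^2\rangle_b$. The condition $\Psi_t'(b)=0$ says that the right side equals $1/\alpha$. Take $|r-1|\le1/N$ and tilt the expectation in Theorem 2.1 by its exponential factor. By Chebyshev's inequality, $z/N$ and $(N-m)/N$ then converge in probability to the same number $\alpha\langle t\ell\rangle_b>0$. By Stirling's formula, $z\pi_z(N-m)\ge e^{-o(N)}$ with tilted probability tending to one. Integrate over $r$. ∎

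We record some properties of the quantities in Section 1. Expanding $e^{k\ell}$ in
$$Z_k(b)=H(k)+(2\pi)^{-1/2}e^{-k^2/2}\int_0^\infty e^{k\ell-b\ell^2/2}d\ell$$
gives a series in $b^{-1/2}$ with nonnegative coefficients. Hence $\Psi_k$ is strictly convex in $\log b$. Also $\Psi_k(1)=0$ and $\Psi_k'(1)=\frac12(1-\alpha/\alpha_c)$. So the infimum defining $I$ can be taken over $b<1$ if $\alpha<\alpha_c$, and over $b>1$ if $\alpha>\alpha_c$. It is attained if $k>0$ or $\alpha>1$, and for $k>0$ both $I$ and the minimizer are continuous.

Directly from the definition, $\alpha_*(0)=1$. It follows that, below $\alpha_c$, we have $I>\log2$ for $\alpha<\alpha_*$ and $I<\log2$ for $\alpha>\alpha_*$. Since $I(\alpha_c,k)=0$, we get $\alpha_*<\alpha_c$.

For $k>0$, Lemma 3.1 identifies $I$ as the Gaussian rate. Above $\alpha_c$ one uses (b) for $1\le r\le N$ and (3) for larger $r$.

Finally, $1/\alpha_j=E(k(1-\bar\xi_j)/s_j-g)_+^2$ and $\bar\xi_{j+1}=E\{\bar\xi_j\mid\bar\xi_{j+1}\}$. By Jensen's inequality $\alpha_j$ is nondecreasing, and strictly increasing when $j>k^2>0$. Also $\alpha_j\le s_j^2/k^2$, while the choice $b=1/9$ gives $\alpha_*\ge c/k^2$ for $k\ge1$. This proves the remark on the number of steps.

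### 3.2. Proof of Theorem 2.2

Take a $\rho$-net $U'$ of $U$. Cover $\Lambda$ by compact subsets of diameter at most $\rho/\sqrt N$, and form $\Lambda'$ by choosing in each a maximizer of $(\lambda,t)$. Both sets can be taken of size at most $e^{C(\rho)N}$. Put
$$\tilde F(X)=\frac1{\gamma N}\log\sum_{u\in U'}\Big(\sum_{\lambda\in\Lambda'}e^{-\gamma N(\lambda,Xu-t)}\Big)^{-1}.$$
Take $C_0$ from (3) with $K+1$. If $\|X\|\le C_0\sqrt N$, then $|F-\tilde F|\le C\rho+C(\rho)/\gamma$. Choose $\rho$ and then $\gamma$ to make this at most $\varepsilon/3$.

Let $\psi:\mathbb R\to[0,K+1]$ be a smooth step, equal to $0$ within distance $\varepsilon/3$ of $D$ and to $K+1$ beyond distance $2\varepsilon/3$. Put $Q=e^{-N\psi(\tilde F)}$.

Each exponent in $\tilde F$ is affine in a given entry $x$ of the matrix, with slope at most $\gamma L^2/\sqrt N$ in modulus. Hence the $i$-th derivatives in $x$ of $N\tilde F$ and of $N\psi(\tilde F)$ are $O(N^{-i/2})$ for $i=1,2,3$, uniformly in all the data. With the other entries fixed,
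$$Q(x)=Q(0)\big(1+c_1x+c_2x^2+O(N^{-3/2}|x|^3e^{C|x|})\big),\qquad c_2=O(1/N).$$
Replacing one sign by a Gaussian variable therefore multiplies $EQ$ by $1+O(N^{-3/2})$. After $pN$ replacements we get $EQ(X)\le e^{C\sqrt N}EQ(Y)$. It remains to note that
$$P\{F(X)\in D\}\le EQ(X)+e^{-(K+1)N},$$
$$EQ(Y)\le P\{\operatorname{dist}(F(Y),D)\le\varepsilon\}+2e^{-(K+1)N}.\qquad∎$$

### 3.3. The large coordinates

Let $\mathcal D_X(t,R)$ be the event that some $\lambda\in\Delta$ satisfies $|\lambda|\le R/\sqrt N$ and $|X^T\lambda|\le(\lambda,t)$.

**LEMMA 3.2.** *Fix $R,t_0,K,\varepsilon>0$ and let $(X,Y)$ be $(A,G)$ or $(G,A)$. Uniformly in $t\in[0,t_0]^p$,*
$$P\{\mathcal D_X(t,R)\}\le e^{\varepsilon N}P\{\mathcal D_Y(t+\varepsilon,2R)\}+e^{-KN}.$$

*Proof.* Take $L$ large and let $\lambda$ realize $\mathcal D_X(t,R)$. The set $S=\{\mu:\lambda_\mu>L/N\}$ has at most $N/L$ elements and $\lambda$-mass at most $R^2/L$. The normalized restriction $\bar\lambda$ of $\lambda$ to $S^c$ lies in
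$$\Lambda=\{\lambda\in\Delta:\ \lambda_S=0,\ |\lambda|_\infty\le2L/N,\ |\lambda|\le2R/\sqrt N\}.$$
Let $V$ be the orthogonal complement of the rows of $X$ indexed by $S$, and $P_V$ the projection on it. For large $L$,
$$|P_VX^T\bar\lambda|\le(\bar\lambda,t)+\varepsilon/3. \tag{4}$$

At the cost of a factor $e^{o_LN}$ we fix $S$, and we condition on its rows. Now $V$ is deterministic, of codimension at most $N/L$, and the existence of $\bar\lambda\in\Lambda$ satisfying (4) involves only the other rows. If $X=G$, rotation invariance allows us to take for $V$ a coordinate subspace.

Let $U=\{u\in V:|u|\le1,\ |u|_\infty\le L/\sqrt N\}$. Then (4) implies $F(X)\le\varepsilon/3$, and Theorem 2.2 replaces this event by $F(Y)\le2\varepsilon/3$. On the latter event the minimax theorem gives $\lambda\in\Lambda$ such that $y=Y^T\lambda$ satisfies
$$\max_{u\in U}(y,u)\le(\lambda,t)+2\varepsilon/3 .$$
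Let $u$ be a maximizer and $T=\{i:|u_i|=L/\sqrt N\}$, so that $|T|\le N/L^2$. The Kuhn–Tucker conditions give $y=y'+au+y''$. Here $y'\perp V$, $a\ge0$, $a=0$ unless $|u|=1$, and $y''$ is supported on $T$ with $(y'',u)\ge0$. For $V'=\{w\in V:w_T=0\}$ it follows that
$$|P_{V'}Y^T\lambda|\le a\le(y,u)\le(\lambda,t)+2\varepsilon/3. \tag{5}$$

Fix $T$, at the cost of another factor $e^{o_LN}$. When some $\lambda\in\Lambda$ satisfies the resulting bound on $|P_{V'}Y^T\lambda|$ in (5), choose one as a function of $YP_{V'}$. The matrix $Y(1-P_{V'})$ is independent of $YP_{V'}$, because either $Y$ is Gaussian or $V'$ is a coordinate subspace. The conditional mean of $|(1-P_{V'})Y^T\lambda|^2$ is therefore
$$|\lambda|^2\operatorname{codim}V'\le8R^2/L.$$
For large $L$, the event $\mathcal D_Y(t+\varepsilon,2R)$ thus has conditional probability at least $1/2$. Collecting the factors proves the lemma. ∎

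Let $\mathcal S_\delta(X)$ be the event that $|X^Ty|\le\delta\sqrt N$ for some unit vector $y\ge0$ with at most $\delta N$ nonzero coordinates. Suppose that $0<t\le t_0$, that $\|X\|\le C_0\sqrt N$, and that $\mathcal S_\delta(X)$ fails. Then
$$\kappa(X,t)\le1\ \Longrightarrow\ \mathcal D_X(t,R),\qquad R=R(t_0,C_0,\delta). \tag{6}$$
Indeed, split the vector in (2) as $\lambda'+\lambda''$, where $\lambda'$ contains the coordinates above $1/(\delta N)$. Then $|\lambda''|^2\le1/(\delta N)$, and $\delta\sqrt N|\lambda'|\le|X^T\lambda'|\le t_0+C_0/\sqrt\delta$.

**LEMMA 3.3.** *For any $K,\eta>0$ and all small $\delta>0$,*
$$P\{\mathcal S_\delta(G)\}\le e^{-KN},\qquad P\Big\{\mathcal S_\delta(A),\ \min_{\mu<\nu}d_{\mu\nu}>\eta N\Big\}\le(2/5)^N .$$

*Proof.* By (3) we may assume $\|X\|\le C_0\sqrt N$. Any set of admissible vectors $y$ contains a $\delta/C_0$-net of size $e^{c(\delta)N}$, where $c(\delta)\to0$ as $\delta\to0$. For fixed $y$ we have $P\{|G^Ty|\le2\delta\sqrt N\}\le(C\delta)^N$. This proves the first bound.

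For the second, put $\rho=\sqrt\eta/(2C_0)$ and take $\delta\le\sqrt\eta/2$. If a vector realizing $\mathcal S_\delta(A)$ is within $\rho$ of $(e_\mu+e_\nu)/\sqrt2$, then $\sqrt{2d_{\mu\nu}}\le\sqrt{\eta N}$. So we need only consider $y$ at distance more than $\rho$ from all these vectors. We claim that for such $y$, and a small $\vartheta=\vartheta(\rho)$,
$$P\{|(y,\xi)|\le\vartheta\}\le3/8 .$$
Order the coordinates so that $y_1\ge y_2\ge\dots$, and put $\sigma^2=\sum_{\mu\ge3}y_\mu^2$.

- If $y_3>\vartheta$, fix all signs but the first three. The favourable triples form an antichain, so there are at most three of them (Erdős's argument [4]).
- If $y_3\le\vartheta$ and $\sigma^2\ge\vartheta$, the Berry–Esseen theorem bounds the probability by $C\sqrt\vartheta$.
- If $\sigma^2<\vartheta$, then $\rho^2\le2\sigma^2+(y_1-y_2)^2$ gives $y_1-y_2\ge\rho/2$. Chebyshev's inequality bounds the probability by $\vartheta/(\rho/2-\vartheta)^2$.

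This proves the claim. If $|A^Ty|\le2\delta\sqrt N$, all but $4\delta^2N/\vartheta^2$ of the independent coordinates of $A^Ty$ have modulus at most $\vartheta$. This has probability at most $e^{c(\delta)N}(3/8)^N$. Sum over the net and use $3/8<2/5$. ∎

The next lemma treats the large coordinates of $u$.

**LEMMA 3.4.** *Fix $B>0$, an integer $j\ge0$ and $0\le a\le\sqrt j$. Let $\mathcal V'=\{(v,s)\in\mathcal V:\sum_{i\le j}v_i\ge a\}$. Then*
$$\limsup\frac1N\log P\Big\{\exists u:\ |u|\le1,\ \sum_{i\le j}u_i\ge a,\ Au\ge k\Big\}\le\sup_{\mathcal V'}\min_{0\le\beta\le B}\Phi .$$

*Proof.* Fix $\varepsilon>0$, assume $\|A\|\le C_0\sqrt N$, and take $L$ large. Write $u=v+u'$, where $v$ is the restriction of $u$ to
$$T=\{1,\dots,j\}\cup\{i:|u_i|>L/\sqrt N\}.$$
Then $|T|\le N/L$. For each $T$, cover the set of $v\in\mathbb R^T$ with $|v|\le1$ and $\sum_{i\le j}v_i\ge a$ by at most $(CL)^{|T|}$ compact subsets of diameter at most $1/L$. Replace $v$ by a point of least norm in its subset. This leaves $e^{o_LN}$ pairs $(T,v)$.

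Put $t=k-Av$, $s_0=\sqrt{1-|v|^2}$, and
$$U=\{u':u'_T=0,\ |u'|\le s_0,\ |u'|_\infty\le L/\sqrt N\},\qquad \Lambda_L=\{\lambda\in\Delta:|\lambda|_\infty\le L/N\}.$$
Since $|\lambda|\le\sqrt{L/N}$ on $\Lambda_L$, one of the pairs satisfies $F(A)\ge-C_0/\sqrt L\ge-\varepsilon$. Condition on the columns in $T$. Theorem 2.2 replaces this event by $F(G)\ge-2\varepsilon$.

On the latter event, the maximizer $u'$ violates fewer than $N/L$ of the inequalities $Gu'\ge t-2\varepsilon$. Otherwise the uniform measure on the violated ones would belong to $\Lambda_L$. At the cost of $e^{o_LN}$ we delete a fixed set of $\lfloor N/L\rfloor$ rows. It remains to estimate $P\{\tau\le s_0\}$, where $\tau=1/\kappa(G',t')$, the matrix $G'$ has $p'=p-\lfloor N/L\rfloor$ rows, and $t'=k-2\varepsilon-(v,\xi)$.

Write $\Phi'$ for $\Phi$ with parameters $p'/N$ and $k-2\varepsilon$, and let $0\le\beta\le B$. Lemma 3.1(b) with $b=1+\beta s^2$ bounds the density of $\log\tau$ at $\log s$ by $CNe^{N\Phi'(v,s,\beta)}$. We use this for $1/N\le s\le s_0$, with the best $\beta$ for each $s$.

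If $\tau\le1/N$ and $\|G'\|\le C_0\sqrt N$, then $|t'_+|\le1$. By Markov's inequality this has probability at most $e^{B/2}e^{N\Phi'(v,0,\beta)}$.

Finally, $\Phi'\to\Phi$ uniformly on $\mathcal V\times[0,B]$ as $N\to\infty$, $L\to\infty$ and $\varepsilon\to0$. All discarded terms are $O(e^{-KN})$ with $K$ arbitrary. ∎

We shall apply the lemma together with the elementary bound
$$\Phi(v,s,\beta)\le\tfrac\beta2\big(s^2-\alpha E(k-(v,\xi)-sg)_+^2\big)+C\beta^2, \tag{7}$$
which holds uniformly on $\mathcal V$ because the fourth moments are bounded.

### 3.4. Proof of Theorem 1.1

**The exponential rate.** Let $t>0$ take finitely many values. Combine (3), (6), Lemma 3.2 and Lemma 3.1(a), and let $\varepsilon\to0$, $K\to\infty$. For every $\delta>0$ and $0<b\le1$ we get
$$P\{\kappa(A,t)\le1,\ \mathcal S_\delta(A)^c\}\le e^{N\Psi_t(b)+o(N)}. \tag{8}$$
Taking constant $t\downarrow k$ gives
$$\limsup N^{-1}\log P\{\kappa(A)\le k,\ \mathcal S_\delta(A)^c\}\le-I(\alpha,k). \tag{9}$$
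By Lemma 3.3, for any $\eta>0$ and small $\delta$,
$$P\{\mathcal S_\delta(A)\}\le(2/5)^N+\binom p22^{-N}\sum_{d\le\eta N}\binom Nd. \tag{10}$$
Letting $\eta\to0$ proves the upper bound on the probability in (i).

For the lower bound, the event $d_{12}=0$ has probability $2^{-N}$. If $k=0$ and $\alpha\le1$, this suffices, since $I\ge\log2$. If $k=0$ and $1<\alpha<2$, use (1) and Cramér's theorem, which gives $W=e^{-NI(\alpha,0)+o(N)}$.

If $k>0$, take $0<k'<k$. Lemma 3.1(c) gives $P\{\kappa(G)\le k'\}\ge e^{-NI(\alpha,k')-o(N)}$. By (3), (6) and Lemma 3.3, the same bound holds for $\mathcal D_G(k',R)$ with some $R$. Lemma 3.2 transfers it to $\{\kappa(A)\le k\}$. Letting $k'\uparrow k$ proves (i).

Part (iii) follows. When $I<\log2$, the probability that some $d_{\mu\nu}\le\eta N$ is exponentially smaller than $e^{-NI}$ for small $\eta$.

For (ii) we need two facts, each conditional on the first two patterns.

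**Fact A.** *If $\alpha>\alpha_j$ and $d_{12}=j$, then $\kappa(A)\le k$ with probability tending to one.*

After permuting columns and changing their signs, we have $\xi^{(1)}+\xi^{(2)}=2(e_1+\dots+e_j)$. So any $u$ with $|u|\le1$ and $Au>k$ satisfies $\sum_{i\le j}u_i>k$. This is impossible if $j\le k^2$.

Let $j>k^2$. Then $k>0$, since $\alpha_j<\alpha_c$. Apply Lemma 3.4 with $a=k$ to the other $p-2$ rows. On $\mathcal V'$ we have $s\le s_j$. The expectation in (7) is convex in $v$ and invariant under permutations and sign changes of its coordinates. It is therefore at least its value at $\frac kj(e_1+\dots+e_j)$, namely
$$h(s)=E(k-k\bar\xi_j-sg)_+^2 .$$
The ratio $h(s)/s^2$ is nonincreasing and equals $1/\alpha_j$ at $s_j$, and $h(0)>0$. Hence $\alpha h(s)-s^2\ge c>0$ on $[0,s_j]$. Now (7) with a small $\beta$ proves Fact A.

**Fact B.** *If $\alpha<\alpha_{j+1}$, there are $c,\eta_0>0$ such that, whenever $j<d_{12}\le\eta_0N$, the event $\kappa(A)\le k$ has conditional probability at most $e^{-cN}$.*

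Put $n=j+1$, so that $n>k^2$. Choose $k'>k$ close to $k$, put $s=\sqrt{1-k'^2/n}$, and choose $\eta_0$ so small that
$$t=k'(1-\bar\xi_n)/s+\eta_0\quad\text{satisfies}\quad \frac\alpha{1-\eta_0}E(t-g)_+^2<1 .$$
At the ratio $\alpha/(1-\eta_0)$ this says $\Psi_t'(1)>0$, so $\Psi_t(b)<0$ for some $b<1$. Put $N'=\lceil(1-\eta_0)N\rceil$. By (8) and (10), a $(p-1)\times N'$ sign matrix $A'$ has $\kappa(A',t)>1$ except with exponentially small probability.

Choose $n$ coordinates where the first two patterns agree, and let $v$ equal $k'\xi^{(1)}/n$ there and zero elsewhere. Choose also a set $T$ of $N'$ coordinates where they disagree. For $\mu\ge3$ put
$$t_\mu=(k'-(\xi^{(\mu)},v))/s+\eta_0.$$
These are independent copies of $t$, independent of the columns in $T$. Let $t_1$ be a further independent copy.

Let $A^\pm$ have the rows $\pm\xi^{(1)}_T,\xi^{(3)}_T,\dots,\xi^{(p)}_T$. Since $\kappa$ is invariant under sign changes of columns, each $\kappa(A^\pm,t)$ has the law of $\kappa(A',t)$. So, except with exponentially small probability, there are $u^\pm$ in the unit ball of $\mathbb R^T$ with $A^\pm u^\pm\ge t$.

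Some convex combination $u'$ of $u^+$ and $u^-$ is orthogonal to $\xi^{(1)}_T=-\xi^{(2)}_T$. Then $u=v+su'$ satisfies $|u|\le1$ and $Au\ge k'$. This proves Fact B.

**The asymptotic formula.** The events $\{d_{\mu\nu}=j\}$ are pairwise independent and have probability $\binom Nj2^{-N}$. By Fact A and Bonferroni's inequality,
$$P\{\kappa(A)\le k,\ \text{some }d_{\mu\nu}=j\}\ge(1-o(1))\binom p2\binom Nj2^{-N}.$$
Conversely, $I>\log2$. For $\eta\le\eta_0$, the bound (9), Lemma 3.3 and Fact B give
$$P\{\kappa(A)\le k\}\le o(2^{-N})+\binom p22^{-N}\Big[\sum_{d\le j}\binom Nd+e^{-cN}\sum_{d\le\eta N}\binom Nd\Big].$$
For small $\eta$ the bracket is $(1+o(1))\binom Nj$. This proves the formula and the conditional statement in (ii).

**The truncated volume.** The inequalities $\alpha<\alpha_*$ and $\alpha<\alpha_{j+1}$ persist for some $k'>k$. So the last upper bound also holds for $P\{\kappa(A)\le k'\}$. It suffices to show that $\kappa(A)>k'$ implies $\Theta_{N,p}(k)>e^{-MN}$.

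Šidák's inequality [11] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it to the Gaussian vector with coordinates of variance $1/N$. For large $C$, the set
$$\mathcal K=\{w:|w|\le C,\ |Aw|_\infty\le1\}$$
has probability at least $\frac12(2/3)^p$. The density is at most $(N/2\pi)^{N/2}$, so the volume of $\mathcal K$ is at least $c^N$ times that of the unit ball.

Let $|u|=1$ and $Au\ge k'$, and choose $\rho>0$ with $k'-\rho\ge k(1+C\rho)$. Every $x\in u+\rho\mathcal K$ satisfies $|x|\le1+C\rho$ and $Ax\ge k|x|$. Hence $\Theta_{N,p}(k)\ge(c\rho/(1+C\rho))^N$. ∎

### 3.5. Proof of Theorem 1.2

**Upper bound on the probability.** Apply Lemma 3.4 with $j=a=0$ and $B=n\to\infty$. Choose almost optimal $(v_n,s_n)$, with the coordinates of $v_n$ nonnegative and nonincreasing. Along a subsequence, $v_n\to v$ coordinatewise and $|v_n|^2+s_n^2\to|v|^2+s^2$ for some $s\ge\limsup s_n$.

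Since $v_{n,i}\le i^{-1/2}$, the central limit theorem shows that $(v_n,\xi)+s_ng$ converges in law to $(v,\xi)+sg$. Thus $\limsup\Phi(v_n,s_n,\beta)\le\Phi(v,s,\beta)$ for every $\beta$. Consequently
$$\limsup N^{-1}\log P\{\kappa(A)>k\}\le-I^+(\alpha,k).$$

**Lower bound on the probability.** Fix $k'>k$ and $(v,s_0)\in\mathcal V$. Let $\phi(s)=\inf_{\beta\ge0}\Phi(v,s,\beta)$, computed with the margin $k'$. We must prove that
$$\liminf N^{-1}\log P\{\kappa(A)>k\}\ge\phi(s_0). \tag{11}$$
We have $\phi(0)=\alpha\log P\{(v,\xi)\ge k'\}$. Taking truncations of $v$ as couplings shows that the left side of (11) is at least $\phi(0)$. So let $s_0>0$.

For $s>0$ we have $\Phi\ge\frac12\log(1+\beta s^2)+\alpha\log(\frac12H(k'/s))$. Thus the minimizing $\beta$ are bounded, uniformly in $v$ and locally uniformly in $s$. By truncation we may therefore assume that $v$ is supported on a fixed finite set $T$. Put $t=k'-(v,\xi)$.

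Fix $0<\varepsilon<k'-k$, and let $s$ maximize the upper semicontinuous function $\phi(s)-\varepsilon s$ on $[0,s_0]$. Then $\phi(s)\ge\phi(s_0)-\varepsilon$. If $s=0$, (11) holds up to $\varepsilon$, so assume $s>0$.

We check the hypotheses of Lemma 3.1(c) for the thresholds $t/s$. For $0<s'\le s$ we have $\phi(s')=\min_{b\ge1}\Psi_{t/s'}(b)$. If $b'$ is a minimizer at $s'<s$, then
$$\Psi_{t/s}(b')-\Psi_{t/s'}(b')\ge\phi(s)-\phi(s')\ge\varepsilon(s-s').$$
Letting $s'\uparrow s$, we obtain a minimizer $b$ at $s$ with
$$\varepsilon\le\partial_s\Psi_{t/s}(b)=\alpha(b-1)s^{-2}\langle t\ell\rangle_b,\qquad \ell=(t/s-g)_+ .$$
So $b>1$, whence $\Psi_{t/s}'(b)=0$, and $\langle t\ell\rangle_b>0$.

Apply Lemma 3.1(c) to the columns outside $T$. With probability at least $e^{N\phi(s)-o(N)}$, the shortest solution of $Gw\ge t$ has $s/2<|w|<s$. Given this event, its direction is uniform. The condition $|w|_\infty\le L/\sqrt N$ then has probability at least $e^{-o_LN}$, as one sees by conditioning the coordinates of a Gaussian vector to lie in $[-L/2,L/2]$. Thus $F(G)\ge0$ with probability at least $e^{N(\phi(s)-o_L)}$, for $\Lambda=\Lambda_L$ and
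$$U=\{u:u_T=0,\ s/2\le|u|\le s,\ |u|_\infty\le L/\sqrt N\}.$$

Realize the thresholds as $k'-Av$ and apply Theorem 2.2 conditionally on them. As in Lemma 3.4, we obtain a fixed set $S$ of at most $N/L$ rows with the following property. With probability at least $e^{N(\phi(s)-\varepsilon-o_L)}$, some $u\in U$ satisfies
$$(\xi^{(\mu)},v+u)\ge k'-\varepsilon>k\qquad\text{for all }\mu\notin S.$$
Choose $u$ as a function of these rows. By symmetry and the Berry–Esseen theorem, each row in $S$ independently satisfies $(\xi^{(\mu)},v+u)>k$ with probability at least $\frac14H(2k/s)$. These rows cost only a further factor $e^{-o_LN}$. Letting $L\to\infty$ and $\varepsilon\to0$ proves (11), and with it the first assertion of the theorem.

**Near $\alpha_c$.** Let $k>0$. Since $\Phi(0,1,\beta)=\Psi_k(1+\beta)$, we have $I^+\le I$. By continuity of $I$, also $I^+(\alpha,k+0)\le I(\alpha,k)$. It remains to show that $\inf_\beta\Phi\le-I$ on all of $\mathcal V$ when $\alpha$ is close to $\alpha_c$.

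At $(0,0)$ the infimum is $-\infty$. Elsewhere, rescaling $(v,s)$ to unit norm is equivalent to lowering $k$, and cannot decrease the infimum. So we may assume $s^2=1-x$, where $x=|v|^2$. As $\alpha\downarrow\alpha_c$, both $I$ and the minimizer $\beta_*$ of $\Phi(0,1,\cdot)$ tend to zero.

Let $f(y)=e^{-\beta(k-y)_+^2/2}$ with $\beta\le1$, so that $|f''|\le\beta$. For $x\le1/2$, the fourth derivative of $y\mapsto Ef(y+sg)$ is then $O(\beta)$. Replacing the signs by Gaussian variables one at a time changes $Ef((v,\xi)+sg)$ by $O(\beta\sum v_i^4)=O(\beta x^2)$. Hence
$$\Phi(v,s,\beta)-\Phi(0,1,\beta)\le-\beta x/4+C\beta x^2 .$$
This is nonpositive for $x\le x_0(k)$, and in this case we take $\beta=\beta_*$.

For $x\ge x_0$, Jensen's inequality bounds the expectation in (7) from below by $h(s)=E(k-sg)_+^2$. The ratio $h(s)/s^2$ is strictly decreasing and equals $1/\alpha_c$ at $s=1$, and $h(0)>0$. So $\alpha_ch(s)-s^2\ge c>0$ on $[0,\sqrt{1-x_0}]$. Then (7) gives $\inf_\beta\Phi\le-c'\le-I$ for $\alpha$ close to $\alpha_c$.

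**Large $\alpha$.** Since $Z_k(b)\to H(k)$ as $b\to\infty$,
$$\liminf_{\alpha\to\infty}I(\alpha,k)/\alpha\ge-\log H(k).$$
On the other hand, the coupling $n^{-1/2}(e_1+\dots+e_n)$ gives
$$P\{\kappa(A)>k\}\ge P\{\sqrt n\,\bar\xi_n>k\}^p.$$
It suffices to find $n$ for which the last probability exceeds $H(k)$.

The sequence $k\sqrt n$ tends to infinity with vanishing increments. So there are arbitrarily large even $n$ with $y+\frac12<k\sqrt n<y+1$ for some odd integer $y$. At midpoints of the lattice, the normal approximation to the symmetric binomial distribution function has error $o(n^{-1/2})$ [5, XVI.4]. For such $n$, large enough,
$$P\{\sqrt n\,\bar\xi_n>k\}=P\{n\bar\xi_n>y\}\ge H\Big(k-\frac1{2\sqrt n}\Big)-o(n^{-1/2})>H(k).\qquad∎$$
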